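# Convergence Rates Beyond Monte Carlo for Learning Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic maximum likelihood estimates each gradient from $S$ samples, with error of order $1/\sqrt S$. The analysis of Honorio (2012) postulates samplers with error of order $1/S$, the rate of quantum amplitude estimation. We construct such a sampler classically, with polynomial constants and running time nearly linear in $S$. It is a Gibbs sampler whose spins are complex numbers, and it applies to arbitrary degrees, signs and external fields. We prove three rates. The error is $\mathcal O(1/S)$ if the absolute couplings at each site sum to at most $1/20$. It is $\mathcal O(S^{-1+\delta})$ in the whole Dobrushin region if the individual couplings are of order $1/\log S$ with a small constant. Throughout the tree uniqueness region it is $\mathcal O(S^{-1/2-c})$, with $c>0$ independent of the degree. These rates give faster algorithms for the partition function and for $\ell_1$-regularized maximum likelihood.

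## 1. Introduction

Fitting an Ising model by maximum likelihood requires the first and second moments of each model that the optimizer visits. Since Younes (1988) and Geyer (1991), these moments have usually been estimated by Markov chain Monte Carlo (MCMC). Mixing-time theory controls how the cost depends on the number $N$ of variables. The dependence on the accuracy $\varepsilon$ remains $\varepsilon^{-2}$, however fast the chain mixes. Learning inherits this cost: Domke (2015) needs effort of order $\varepsilon^{-2}$ to approximate a ridge-regularized estimate over a fast-mixing parameter set.

Honorio (2012, Definition 4) derives convergence rates for samplers whose error $\boldsymbol\xi$ satisfies $\mathbb E\|\boldsymbol\xi\|_2\le B/S+\mathcal O(1/S^2)$. Ordinary sample averages do not meet this definition. The classical $1/S$ bounds concern $\|\mathbb E\boldsymbol\xi\|_2$, while $\mathbb E\|\boldsymbol\xi\|_2$ has order $1/\sqrt S$ even for independent fair spins. Enumeration meets it with exponential $B$. We ask whether it can be met with polynomial $B$ and polynomial work per sample. That would give a classical algorithm the $1/\varepsilon$ scaling of quantum algorithms for Gibbs distributions (Montanaro, 2015).

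Several methods aim at rates beyond Monte Carlo. Markov chain quasi-Monte Carlo is consistent and often works well in practice (Owen & Tribble, 2005; Chen et al., 2011). Herded Gibbs sampling has rate $1/S$ on fully connected models, but keeps a weight for every configuration of a neighborhood (Bornn et al., 2013). Correlation decay and polynomial interpolation are deterministic (Weitz, 2006; Barvinok, 2016; Patel & Regts, 2017), but their exponent of $1/\varepsilon$ grows with the degree.

The closest results are the subquadratic counting algorithms of Anand et al. (2024) and Chen et al. (2026), whose savings rely on bounded degree or on stronger decay assumptions. Yin & Zhang (2026) give deterministic algorithms beyond bounded degree, with time polynomial in $1/\varepsilon$. To our knowledge, no exponent below two was known uniformly over graphs, for any fixed positive bound on the total coupling at a site.

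Our contribution to inference is such an exponent for the entire uniqueness region, and the exponent one at high temperature (Theorems 7–9). A real spin is a step function of the random number that generates it. We replace it with an analytic, complex-valued function that has exactly the same moments. The output of the chain then has absolutely summable Fourier coefficients, with a bound independent of the graph and of the chain length. Such functions can be integrated at rate $1/S$.

We borrow several ideas. Representing expectations by complex random variables comes from physics (Parisi, 1983; Salcedo, 1997). Lemma 5 is a variant of median quasi-Monte Carlo (Goda & L'Ecuyer, 2022; Pan & Owen, 2023). To reach the threshold we use Barvinok's extrapolation, Weitz's tree, and a branching estimator in the tradition of McKean (1975).

Our contribution to learning is an algorithm that finds the $\ell_1$-regularized maximum likelihood estimate over high-temperature models, to distance $\varepsilon$, in time nearly linear in $1/\varepsilon$ (Corollary 11). The data need not come from an Ising model.

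## 2. The Estimation Problem

This section defines the rates we seek and proves the bounds on which the sampler rests.

### 2.1. Problem Setup

For $\boldsymbol\theta=(\mathbf J,\mathbf b)$, with $\mathbf J$ symmetric and of zero diagonal, let

$$p_{\boldsymbol\theta}(\mathbf x)=\frac1{\mathcal Z}\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ib_ix_i\Big),\qquad \mathbf x\in\{-1,+1\}^N.$$

In Honorio's notation, $\mathbf J=2\mathbf W$. The edge set $\mathcal E$ is the support of $\mathbf J$. The learning problem is

$$\min_{\boldsymbol\theta}\ \mathcal L(\boldsymbol\theta)+\rho\|\mathbf J\|_1,\tag{1}$$

where $\mathcal L$ is the negative average log-likelihood. Its gradient is the vector of moments $\mathbb E[x_i]$ and $\mathbb E[x_ix_j]$, minus their empirical values.

**Definition 1.** *The width of a model is $\omega(\mathbf J)=\max_i\sum_j|J_{ij}|$. For $0<\alpha<1$, the uniqueness class $\mathcal U(\alpha)$ consists of the models in which every ordered edge $(i,j)$ satisfies*

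$$\tanh|J_{ij}|\le\alpha,\qquad \sum_{l\ne j}\tanh|J_{il}|\le\alpha .$$

The fields are unrestricted. The class contains all models of width at most $\alpha$, which is Dobrushin's region. It also contains all models of maximum degree $\Delta\ge2$ with $|J_{ij}|\le\beta$ and $(\Delta-1)\tanh\beta\le\alpha$.

**Definition 2.** *A class admits rate $\gamma$ if a randomized algorithm, given a model in the class and $S\ge2$, estimates the moment vector in expected time $S\cdot\mathrm{poly}(N,\log S)$, with error satisfying*

$$(\mathbb E\|\boldsymbol\xi\|_2^2)^{1/2}\le\mathrm{poly}(N)\,S^{-\gamma}.$$

Monte Carlo has rate $1/2$. Rate $1$ gives both conditions of Honorio's definition, with polynomial $B$ and variance constant $V=0$. We count arithmetic operations and evaluations of elementary functions. Appendix C shows that logarithmic precision suffices.

Our classes are closed under fixing a spin, which deletes a vertex and changes some fields. This gives two standard reductions to first moments.

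- *Second moments.* We have $\mathbb E[x_ix_j]=\sum_{s=\pm1}s\,\mathbb P(x_j=s)\,\mathbb E[x_i\mid x_j=s]$. With estimates clipped to $[-1,1]$, errors grow by a constant factor.
- *Partition function.* Fix the spins in turn to their estimated likelier values. If each conditional mean is known to within a small multiple of $\varepsilon/N$, the product of the conditional probabilities determines $\mathcal Z$ to relative error $\varepsilon$. Medians of $\mathcal O(\log N)$ repetitions provide the confidence needed.

### 2.2. Bounds

Let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)$ have independent coordinates, uniform on the unit circle. The *Wiener algebra* $\mathcal A$ consists of the functions $f(\boldsymbol\zeta)=\sum_{\mathbf k\in\mathbb Z^n}\hat f(\mathbf k)\boldsymbol\zeta^{\mathbf k}$ with

$$\|f\|_{\mathcal A}=\sum_{\mathbf k}|\hat f(\mathbf k)|<\infty .$$

This space is complete. It satisfies $\|fg\|_{\mathcal A}\le\|f\|_{\mathcal A}\|g\|_{\mathcal A}$ and $\sup|f|\le\|f\|_{\mathcal A}$.

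We first construct a complex spin with prescribed mean $m$. Using principal powers, define

$$\Phi(m,u)=(1-u)^{(1+m)/2}(1+u)^{(1-m)/2}.$$

**Lemma 3.** *For complex $|m|\le1$ and $|\zeta|=1$, the equation*

$$u=\tfrac29\,\zeta\,\Phi(m,u)\tag{2}$$

*has a unique solution with $|u|\le1/3$. The function $\chi(m,\zeta)=1/u$ has the following properties.*

*i. If $m\in\mathcal A$, $\|m\|_{\mathcal A}\le1$ and $\zeta$ is a coordinate, then $\|\chi(m,\zeta)\|_{\mathcal A}\le6$. If $m$ depends holomorphically on parameters, so does $\chi$.*

*ii. If $g$ is holomorphic on a disk of radius greater than $6$ about zero, then for each scalar $|m|\le1$,*

$$\mathbb E_\zeta\, g(\chi(m,\zeta))=\frac{1+m}2\,g(1)+\frac{1-m}2\,g(-1).$$

*Proof.* Put $m_k=m$ for odd $k$ and $m_k=1$ for even $k$. Then

$$\Phi(m,u)=\exp\Big(-\sum_{k\ge1}\frac{m_ku^k}k\Big)=1+\sum_{k\ge1}\Phi_k(m)u^k .$$

Comparison with $\exp(\sum_k u^k/k)=1/(1-u)$ gives $\|\Phi_k(m)\|_{\mathcal A}\le1$.

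Put $s=2\zeta/9$. On the ball $\|u\|_{\mathcal A}\le1/3$, the map $u\mapsto s\Phi(m,u)$ takes values of norm at most $\frac29\cdot\frac32=\frac13$. Its Lipschitz constant is at most $\frac29\cdot\frac94=\frac12$. It therefore has a unique fixed point. The same holds for scalars, so the fixed point in $\mathcal A$ is the pointwise solution. The iterates converge uniformly, which preserves holomorphic dependence on parameters. By eq.(2),

$$\frac1u=\frac1s-\sum_{k\ge1}\Phi_k(m)u^{k-1}.$$

The right side has norm at most $\frac92+\frac32=6$. This proves Claim i.

For Claim ii, fix $m$. The solution $u(s)$ is holomorphic for $|s|<2/9$, is continuous on the closed disk, and vanishes only at $s=0$. Hence $\mathbb E\chi^k$ is the residue of $u(s)^{-k}\,ds/s$ at zero. Substitute $s=u/\Phi(m,u)$ near zero. Then

$$\frac{ds}s=\Big(1+\sum_{l\ge1}m_lu^l\Big)\frac{du}u,$$

and the residue is $m_k$. This is the $k$-th moment of a $\pm1$ spin with mean $m$. Summing the Taylor series of $g$ finishes the proof. □

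The conditional mean of a spin satisfies the hypothesis of Claim i whenever the neighbors contribute little to its field.

**Lemma 4.** *If $b$ is real and $\|z\|_{\mathcal A}\le3/10$, then $\|\tanh(b+z)\|_{\mathcal A}\le1$.*

*Proof.* The Taylor series of $\tanh$ gives $\|\tanh z\|_{\mathcal A}\le\tan(3/10)<1/3$. With $\tau=\tanh b$,

$$\tanh(b+z)=\tau+\frac{(1-\tau^2)\tanh z}{1+\tau\tanh z}.$$

Its norm is at most $|\tau|+(1-\tau^2)/(3-|\tau|)\le1$. □

### 2.3. Approximating Integrals on the Torus

Draw independent uniform points $\boldsymbol\zeta,\boldsymbol\zeta'$ of the torus. With products taken coordinatewise, form

$$Q_Sf=\frac1S\sum_{j=0}^{S-1}f\big(\boldsymbol\zeta\,(\boldsymbol\zeta')^j\big).$$

Let $\widehat Q_Sf$ be the median of the real parts of five independent copies of $Q_Sf$.

**Lemma 5.** *Let $f=f'+f''$ be continuous with real mean, where $\|f'\|_{\mathcal A}\le A$ and $\|f''\|_{L^2}\le A/S$. Then $\widehat Q_Sf$ estimates $\mathbb Ef$ with root mean square error at most $23A/S$, in every dimension $n$.*

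*Proof.* For $\mathbf k\ne\mathbf 0$, write $(\boldsymbol\zeta')^{\mathbf k}=e^{2\pi i\vartheta_{\mathbf k}}$. The angle $\vartheta_{\mathbf k}$ is uniform on $[-\frac12,\frac12]$. The average over $j$ multiplies the $\mathbf k$-th Fourier term by a factor of modulus at most $1/(2S|\vartheta_{\mathbf k}|)$.

Put $a_{\mathbf k}=|\hat f'(\mathbf k)|/(2St)$. Conditionally on $\boldsymbol\zeta'$, apply Parseval's identity and Chebyshev's inequality in $\boldsymbol\zeta$. This gives

$$\mathbb P(|Q_Sf'-\mathbb Ef'|>t)\le\sum_{\mathbf k\ne\mathbf 0}\mathbb E\min\Big(1,\frac{a_{\mathbf k}^2}{\vartheta_{\mathbf k}^2}\Big)\le\sum_{\mathbf k\ne\mathbf 0}4a_{\mathbf k}\le\frac{2A}{St}.$$

Each evaluation point is uniform, so $\mathbb E|Q_Sf''-\mathbb Ef''|\le A/S$. Combining the two parts at level $t/2$ gives $\mathbb P(|Q_Sf-\mathbb Ef|>t)\le6A/(St)$.

The median errs by more than $t$ only if three copies do. This has probability at most $(a/t)^3$, where $a=6\cdot10^{1/3}A/S$. Integrating the tail bounds the mean square error by $3a^2<(23A/S)^2$. □

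## 3. Gibbs Sampling with Complex Spins

We now define the sampler and prove its convergence rates.

### 3.1. Algorithm

Start from $\mathbf X=(1,\dots,1)$ and sweep through the sites $T$ times in a fixed order. If update $r$ visits site $i$, perform

$$\text{i.}\ \ y_r=b_i+\sum_jJ_{ij}X_j,\qquad\text{ii.}\ \ X_i\leftarrow\chi(\tanh y_r,\zeta_r).\tag{3}$$

The final state is a function of $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_{NT})$. The estimates of the moments are $\widehat Q_S(X_i)$ and $\widehat Q_S(X_iX_j)$. All of them use the same $5S$ runs.

**Lemma 6.** *Let $\omega=\omega(\mathbf J)\le1/20$.*

*i. At every step, $\|\tanh y_r\|_{\mathcal A}\le1$ and $\|X_i\|_{\mathcal A}\le6$. This also holds for complex $\mathbf J$.*

*ii. For real $\mathbf J$, the final means $\mathbb EX_i$ and $\mathbb E[X_iX_j]$ are real and lie within $4\omega^T$ of the corresponding moments of $p_{\boldsymbol\theta}$.*

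*Proof.* If all spins have norm at most $6$, then $\|y_r-b_i\|_{\mathcal A}\le3/10$. Claim i follows by induction from Lemmas 4 and 3.

For Claim ii, let $g$ be holomorphic on the polydisk $|X_j|<7$, and define

$$(P_ig)(\mathbf X)=\sum_{s=\pm1}\frac{1+s\tanh(b_i+\sum_jJ_{ij}X_j)}2\;g(\mathbf X\text{ with }X_i=s).$$

This function is holomorphic on the same polydisk. By Lemma 3, it is the conditional expectation of $g$ after updating site $i$. Backward induction shows that the final mean of $g$ is $(P_{i_1}\cdots P_{i_{NT}}g)(1,\dots,1)$, where $i_r$ is the site of update $r$. This is exactly the mean of $g$ under the ordinary Gibbs sampler with the same scan.

Couple that sampler to a stationary copy $\mathbf x'$. An update of site $i$ produces a disagreement with probability at most $\sum_j|J_{ij}|\,\mathbb P(x_j\ne x_j')$. After $T$ sweeps, each site therefore disagrees with probability at most $\omega^T$. □

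### 3.2. Convergence Rate at High Temperature

The first theorem supplies the sampler that Honorio's analysis requires.

**Theorem 7.** *Let $\omega(\mathbf J)\le1/20$ and $T=\lceil\log_{20}S\rceil$. The algorithm estimates every first and second moment with root mean square error at most $832/S$. The moments of all vertices and edges take time $\mathcal O(S(N+|\mathcal E|)\log^2S)$, and the remaining pairs take time $\mathcal O(SN^2)$. This class therefore admits rate $1$, with $B=832N$.*

*Proof.* By Lemma 6, each integrand has Wiener norm at most $36$ and bias at most $4/S$. Lemma 5 bounds the error by $(23\cdot36+4)/S$. There are at most $N^2$ moments. A sweep reads each edge twice and solves eq.(2) once per site, using $\mathcal O(\log S)$ fixed-point iterations. □

### 3.3. Convergence Rates up to the Threshold

For larger widths the bound of Lemma 6 is unavailable. We instead run the sampler with couplings $\lambda\mathbf J$ for small complex $\lambda$, and extrapolate to $\lambda=1$. When the individual couplings are weak, almost nothing is lost in the rate.

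**Theorem 8.** *For $\alpha,\delta\in(0,1)$ there are $c,C>0$ with the following property. If*

$$\omega(\mathbf J)\le\alpha,\qquad\max_i\sum_jJ_{ij}^2\le\frac c{\log S},$$

*then all first moments can be estimated, each with root mean square error at most $CS^{-1+\delta}$, in time $S(N+|\mathcal E|)\,\mathrm{polylog}(S)$.*

*Proof Sketch.* We expand the extrapolated output in powers of the noise around the mean-field iteration. The terms of low order have Wiener norm $\mathcal O(S^\delta)$. A martingale inequality shows that the others have $L^2$ norm $\mathcal O(1/S)$. Lemma 5 then applies. The full proof is in Appendix B. □

For example, Theorem 8 covers all graphs of maximum degree $\Delta\ge c^{-1}\log S$ with $|J_{ij}|\le\alpha/\Delta$. The next theorem has no condition relating the couplings to $S$.

**Theorem 9.** *For every $\alpha<1$ there is $c(\alpha)>0$ such that $\mathcal U(\alpha)$ admits rate $\frac12+c(\alpha)$.*

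*Proof Sketch.* Split a moment into its extrapolation of order $K$ and a remainder. The complex sampler estimates the first part with error $\mathcal O(2^K/S)$. A branching process on Weitz's tree estimates the remainder with error $\mathcal O(R^{-K}/\sqrt S)$, for some $R>1$. We balance the two errors. The full proof is in Appendix B. □

The threshold in Theorem 9 is sharp. If $\Delta\ge3$ and $(\Delta-1)\tanh\beta>1$, the zero-field partition function with couplings $-\beta$ on $\Delta$-regular graphs has no fully polynomial randomized approximation scheme unless $\mathrm{NP}=\mathrm{RP}$ (Sly & Sun, 2014; Galanis et al., 2016). By Section 2.1, the models with these degree and coupling bounds then admit no positive rate. Table 1 collects the exponents.

*Table 1. Exponent of $1/\varepsilon$ in the time needed for accuracy $\varepsilon$, ignoring polynomial factors in $N$ and $\log(1/\varepsilon)$.*

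| Models | Monte Carlo | This paper |
|---|---|---|
| Width at most $1/20$ | $2$ | $1$ |
| Width at most $\alpha<1$, couplings as in Theorem 8 | $2$ | $1/(1-\delta)$ |
| $\mathcal U(\alpha)$, $\alpha<1$ | $2$ | $2/(1+2c(\alpha))$ |

## 4. Consequences for Learning

The second reduction of Section 2.1, together with Theorems 7 and 9, lets us evaluate the objective.

**Corollary 10.** *With probability at least $3/4$, $\mathcal Z$ can be approximated to relative error $\varepsilon$ in expected time $\varepsilon^{-1/\gamma}\mathrm{poly}(N,\log\frac1\varepsilon)$. Here $\gamma=1$ for width at most $1/20$, and $\gamma=\frac12+c(\alpha)$ on $\mathcal U(\alpha)$.*

We can also minimize it. Let $\widehat{\boldsymbol\mu}$ be the empirical mean. As in Honorio's Assumption 1, suppose that no variable is constant in the data.

**Corollary 11.** *Let $\boldsymbol\theta^*$ minimize eq.(1) subject to $\omega(\mathbf J)\le\alpha<1$. A point with $\mathbb E\|\boldsymbol\theta-\boldsymbol\theta^*\|_2\le\varepsilon$ can be computed in expected time*

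$$\varepsilon^{-1/\gamma}\,\mathrm{poly}\Big(N,\frac1{1-\|\widehat{\boldsymbol\mu}\|_\infty},\log\frac1\varepsilon\Big),$$

*where $\gamma=1$ if $\alpha\le1/20$, and $\gamma=\frac12+c(\alpha)$ otherwise.*

*Proof.* Optimality in $b_i$ gives $\widehat\mu_i=\mathbb E\tanh(b_i^*+\sum_jJ^*_{ij}x_j)$. We may therefore add the constraint $\|\mathbf b\|_\infty\le\operatorname{artanh}\|\widehat{\boldsymbol\mu}\|_\infty+1$. On the resulting polytope, every spin has conditional variance at least $q=e^{-4}(1-\|\widehat{\boldsymbol\mu}\|_\infty^2)$ given the others.

The Hessian of $\mathcal L$ in a direction $\mathbf v$ is the variance of $g=\sum_iv_ix_i+\sum_{i<j}v_{ij}x_ix_j$. Put $g_i=v_i+\sum_jv_{ij}x_j$. Conditioning on all spins but one, twice, gives

$$\operatorname{Var}g\ge q\,\mathbb Eg_i^2\ge q^2v_{ij}^2 .$$

Also $|v_i|\le(\mathbb Eg_i^2)^{1/2}+\sum_j|v_{ij}|\le(N/q)\sqrt{\operatorname{Var}g}$. The eigenvalues of the Hessian thus lie between $\mu=q^2/N^4$ and $L=N^2$.

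Run proximal gradient on the polytope with step $1/L$. Each proximal step is a convex quadratic program of polynomial size. As in Schmidt et al. (2011), nonexpansiveness of this step gives

$$\|\boldsymbol\theta^{(k+1)}-\boldsymbol\theta^*\|_2\le(1-\mu/L)\|\boldsymbol\theta^{(k)}-\boldsymbol\theta^*\|_2+\|\boldsymbol\xi^{(k)}\|_2/L .$$

Use Theorem 7 or 9 to ensure $\mathbb E\|\boldsymbol\xi^{(k)}\|_2\le\mu\varepsilon/2$. Then $\lceil(L/\mu)\log(2D/\varepsilon)\rceil$ iterations suffice, where $D$ is the diameter of the polytope. □

**Concluding Remarks.** The Monte Carlo exponent is suboptimal throughout the uniqueness region, uniformly in the degree. We have not proved rate $1$ in all of that region. The constant $1/20$ is not optimized. In Theorem 9, the gain $c(\alpha)$ is very small near the threshold, and the degree of the polynomial in $N$ depends on $\alpha$. The best rate for strong couplings remains open.

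## A. Technical Lemmas

Fix a model in $\mathcal U(\alpha)$ and a site $v$. Constants in Appendices A and B depend only on $\alpha$ unless stated otherwise. Put $\alpha_1=(1+\alpha)/2$ and $\Lambda=2\operatorname{artanh}\alpha$. Every site satisfies $\sum_j\tanh|J_{ij}|\le2\alpha$. Convexity of $\operatorname{artanh}$ on $[0,\alpha]$ then gives $\omega(\mathbf J)\le\Lambda$.

For real $J$ with $|\tanh J|\le\alpha$, define

$$G(\lambda,J,y)=\frac{\operatorname{artanh}(\tanh(\lambda J)\tanh y)}{\tanh J},\qquad G(\lambda,0,y)=\lambda\tanh y .$$

We allow $y=\pm\infty$, with $\tanh y=\pm1$. Write $G_l=\partial_y^lG/l!$.

**Lemma 12.** *There are $\eta\in(0,\frac14]$, $\Gamma\ge14$ and $0<\kappa\le\min(\eta,\frac1{50\Lambda})$ such that the following hold for $\lambda$ in*

$$\Omega=\{\lambda\in\mathbb C:\operatorname{dist}(\lambda,[0,1])<2\kappa\}.$$

*i. At every $y$ with $|\operatorname{Im}y|\le2\eta$, the function $G$ is holomorphic in $(\lambda,y)$ and $|G_l|\le\Gamma^{l+1}$. Its Taylor series in $y$ represents it within radius $1/\Gamma$.*

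*ii. If $|\operatorname{Im}y|\le\eta$, then $\alpha|G_1|\le\alpha_1$ and $\alpha|\operatorname{Im}G|\le\eta$.*

*Holomorphy in $\lambda$ and the bounds on $G$ itself also hold at $y=\pm\infty$.*

*Proof.* For $\lambda\in[0,1]$ and $y\in[-\infty,\infty]$, the argument of $\operatorname{artanh}$ lies in $[-\alpha,\alpha]$. The admissible $J$ form a compact interval, and the singularity at $J=0$ is removable. Hence, for some $a>0$, the function $G$ is holomorphic and uniformly bounded when $\operatorname{dist}(\lambda,[0,1])<2a$ and $|\operatorname{Im}y|<2a$.

Take $2\eta\le a$. Cauchy's estimates give Claim i, as well as uniform bounds on first and second derivatives.

At real points with $\lambda\in[0,1]$, $G$ is real and $0\le G_1\le1$. For small $\eta$ and $\kappa\le\eta$, we therefore have $|G_1|\le\alpha_1/\alpha$ on the strip. Moving first $y$ and then $\lambda$ to such a point gives $|\operatorname{Im}G|\le(\alpha_1/\alpha)\eta+\mathcal O(\kappa)$. This is at most $\eta/\alpha$ for small $\kappa$. □

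Following Barvinok (2016), define

$$\psi(z)=-\kappa\log\big(1-(1-e^{-1/\kappa})z\big),\qquad R=\frac{1-e^{-1-1/\kappa}}{1-e^{-1/\kappa}}>1 .$$

Let $H_Kg$ be the sum of the Taylor coefficients of $g\circ\psi$ at zero, of orders $0,\dots,K$.

**Lemma 13.** *Let $g$ be holomorphic with values in a Banach space.*

*i. $H_Kg$ depends only on the Taylor coefficients of $g$ at zero through order $K$.*

*ii. If $\|g\|\le1$ on $|\lambda|<\kappa$, then $\|H_Kg\|\le2^{K+1}$.*

*iii. If $\|g\|\le1$ on $\Omega$, then $\|g(1)-H_Kg\|\le R^{-K}/(R-1)$ and $\|H_Kg\|\le R/(R-1)$.*

*Proof.* Claim i holds because $\psi(0)=0$. For $|z|\le1/2$, we have $|\psi(z)|\le\kappa\log2$. For $|z|\le R$, we have $-\kappa\log2\le\operatorname{Re}\psi(z)\le1+\kappa$ and $|\operatorname{Im}\psi(z)|\le\pi\kappa/2$, so $\psi(z)\in\Omega$. Cauchy's estimates bound the $k$-th coefficient by $2^k$ in Claim ii and by $R^{-k}$ in Claim iii. Finally, $\psi(1)=1$. □

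We use the self-avoiding walk tree of Weitz (2006), in the form for general two-spin systems (Zhang et al., 2011). Its free nodes are the self-avoiding walks from $v$, and each carries the field of its endpoint. A node has one child for each neighbor of its endpoint, except the neighbor just left. A child that closes a cycle is a leaf with a fixed spin, determined by an ordering of the edges. Weitz's theorem states that, for all real couplings and fields, the root has the same marginal as $v$.

Write $J_c$ for the coupling above a child $c$, and put $t_c=\tanh J_c$. Give the fixed leaves the values $y_c=\pm\infty$, according to their spins. For real $\lambda$, the mean of $x_v$ under the couplings $\lambda\mathbf J$ is then $\varphi(\lambda)=\tanh y_{\rm root}$, where

$$y_a=b_a+\sum_{c\text{ child of }a}t_c\,G(\lambda,J_c,y_c).\tag{4}$$

The sum $\sum_c|t_c|$ is at most $\alpha$, except at the root, where it is at most $2\alpha$.

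**Lemma 14.** *The function $\varphi$ extends holomorphically to $\Omega$, with $|\varphi|\le1$. There is a random holomorphic function $Y$ on $\Omega$ with $\mathbb EY=\varphi$ and $|Y|\le2\Gamma$. It can be drawn and evaluated in expected time $\mathrm{poly}(N)$.*

*Proof.* Induction in eq.(4), using Lemma 12, gives $|\operatorname{Im}y_a|\le\eta$ below the root and $|\operatorname{Im}y_{\rm root}|\le2\eta<\pi/4$. Since $|\tanh y|\le1$ for $|\operatorname{Im}y|\le\pi/4$, the first assertion follows.

*Local approximations.* Put $y_a^{(0)}=b_a$ at the free nodes. Obtain $y_a^{(\ell+1)}$ by inserting $y_c^{(\ell)}$ in eq.(4). These values lie in the same strips. Lemma 12 gives $|y_a-y_a^{(\ell)}|\le\Gamma\alpha_1^\ell$, with an extra factor two at the root.

Put $\alpha_2=(1+\alpha_1)/2$. Choose $\varrho>0$, and then $\ell$, so that

$$4\Gamma\varrho\le1,\qquad\alpha_1+\sum_{l\ge2}l\,\Gamma^{l+1}\varrho^{l-1}\le\alpha_2,\qquad2\Gamma\alpha_1^\ell\le(1-\alpha_2)\varrho .$$

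Let $e_a=y_a-y_a^{(\ell)}$ and $r_a=y_a^{(\ell+1)}-y_a^{(\ell)}$. Taylor expansion of eq.(4) gives

$$e_a=r_a+\sum_{c\text{ free child of }a}\ \sum_{l\ge1}t_c\,G_l(\lambda,J_c,y_c^{(\ell)})\,e_c^l .\tag{5}$$

*Branching estimator.* At a free node other than the root, select one term of eq.(5):

- the term $(c,1)$ with probability $\alpha_1|t_c|/\alpha$;
- the term $(c,l)$, for $l\ge2$, with probability $|t_c|\Gamma^{l+1}\varrho^{l-1}$;
- the term $r_a$ with the remaining probability, which is at least $1-\alpha_2$.

Replace $e_c^l$ by a product of $l$ independent recursive estimates, and divide the term by its selection probability. By induction on the finite tree, the result is unbiased for $e_a$ and has modulus at most $\varrho$. It is holomorphic in $\lambda$, because the probabilities do not depend on $\lambda$. At the root, halve the probabilities of the terms $(c,l)$. This gives an unbiased estimate of modulus at most $2\varrho$.

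Finally, $\varphi=\sum_{l\ge0}G_l(1,0,y^{(\ell)}_{\rm root})\,e_{\rm root}^l$. Select $l$ with probability $2^{-l-1}$ and estimate that term in the same way. The result $Y$ satisfies $|Y|\le2\Gamma(4\Gamma\varrho)^l\le2\Gamma$.

Each recursive call creates at most $\alpha_2<1$ further calls in expectation, so the expected total number of calls is constant. A call inspects a subtree of depth $\ell+1$, which takes time $N^{\ell+\mathcal O(1)}$. □

For $|\lambda|<\kappa$, run eq.(3) with couplings $\lambda\mathbf J$ for $T=K+1$ sweeps. Let $f(\lambda)\in\mathcal A$ be the value of $\tanh y_r$ at the last update of $v$.

**Lemma 15.** *The function $F=H_Kf$ satisfies $\|F\|_{\mathcal A}\le2^{K+1}$, and its mean is the real number $H_K\varphi$.*

*Proof.* We have $\omega(\lambda\mathbf J)\le1/50$. By Lemmas 3 and 6, $f$ is holomorphic with $\|f\|_{\mathcal A}\le1$. Lemma 13 gives the norm bound.

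Also, $\mathbb Ef=\mathbb EX_v$ by Lemma 3. For real $\lambda$, Lemma 6 gives $|\mathbb Ef(\lambda)-\varphi(\lambda)|\le4(\Lambda|\lambda|)^{K+1}$. The two functions therefore have the same Taylor coefficients through order $K$, and Lemma 13 gives the mean. □

## B. Detailed Proofs

**Proof of Theorem 8.** Take $K=\lceil\log S/\log R\rceil$ and output $\widehat Q_SF$. By Lemmas 13–15, $|\mathbb EF-\varphi(1)|=\mathcal O(1/S)$. The same runs serve all sites, and Appendix C gives the cost of evaluating $F$. It remains to decompose $F$ as in Lemma 5, with $A=\mathcal O(S^\delta)$.

*Step 1: a noise parameter.* Put $\nu(y,\zeta)=\chi(\tanh y,\zeta)-\tanh y$. For the analysis only, replace Step ii of eq.(3) by

$$X_i\leftarrow\tanh y_r+\sigma\,\nu(y_r,\zeta_r).$$

For $|\lambda|<\kappa$ and $|\sigma|<2$, the induction of Lemma 6 gives $\|X_i\|_{\mathcal A}\le15$, because $15\kappa\Lambda\le3/10$. The output thus has a convergent expansion $\sum_kf_k(\lambda)\sigma^k$, which equals $f(\lambda)$ at $\sigma=1$.

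The fields depend on $\sigma$ only through the product $\lambda\sigma$. Hence $f_k(\lambda)=\mathcal O(\lambda^k)$, and Lemma 13 gives

$$F=\sum_{k=0}^KH_Kf_k .\tag{6}$$

*Step 2: a recursion for the coefficients.* At $\sigma=0$, the fields $\bar y_r$ follow the deterministic mean-field iteration. By Lemma 12 with $J=0$, they extend holomorphically to $\Omega$ and satisfy $|\operatorname{Im}\bar y_r|\le\eta$.

On the strip $|\operatorname{Im}y|<\pi/4$, the map $y\mapsto\nu(y,\cdot)$ is holomorphic into $\mathcal A$. It has norm at most $7$ and mean zero in $\zeta$. Its Taylor coefficients $\nu_l$ at $\bar y_r$ therefore have mean zero and satisfy $\|\lambda\nu_l\|_{\mathcal A}\le14\cdot2^l\le\Gamma^{l+1}$ for $\lambda\in\Omega$.

Suppose update $r$ visits site $i$, and let $r_j$ be the latest earlier update of site $j$. As power series in $\sigma$, the deviations $d_r=y_r-\bar y_r$ satisfy

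$$d_r=\sum_jJ_{ij}\sum_{l\ge1}G_l(\lambda,0,\bar y_{r_j})\,d_{r_j}^l+\sigma\sum_jJ_{ij}\sum_{l\ge0}\lambda\,\nu_l(\bar y_{r_j},\zeta_{r_j})\,d_{r_j}^l .\tag{7}$$

Sites that have not yet been updated are omitted. Since $d_r$ has no constant term, each coefficient in eq.(7) is a finite sum. This recursion extends the coefficients of $d_r$, and hence each $f_k$, to holomorphic $\mathcal A$-valued functions on $\Omega$.

*Step 3: two bounds.* Let $M(z)$ be the power series with $M(0)=0$ that solves

$$M=\alpha_1M+\sum_{l\ge2}\Gamma^{l+1}M^l+z\sum_{l\ge0}\Gamma^{l+1}M^l .$$

Since $\alpha_1<1$, its coefficients $M_k$ are nonnegative. The implicit function theorem gives it a positive radius of convergence. Write $d_{r,k}$ for the coefficient of $\sigma^k$ in $d_r$, and put $h^2=8K\max_i\sum_jJ_{ij}^2$. We claim that, for $\lambda\in\Omega$ and $1\le k\le K$,

$$\|d_{r,k}\|_{\mathcal A}\le M_k,\qquad\|d_{r,k}\|_{L^{2K/k}}\le M_kh^k .\tag{8}$$

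We use induction on $r$. The first bound follows from eq.(7), Lemma 12 and submultiplicativity of the Wiener norm.

For the second, put $p=2K/k\ge2$. By Hölder's inequality, a product of coefficients whose orders sum to at most $k$ has $L^p$ norm at most the product of their bounds in eq.(8). The first sum in eq.(7) thus contributes at most

$$h^k\,[z^k]\Big(\alpha_1M+\sum_{l\ge2}\Gamma^{l+1}M^l\Big),$$

where $[z^k]$ extracts a coefficient. The second sum contributes $\sum_jJ_{ij}Z_j$, with

$$\|Z_j\|_{L^p}\le h^{k-1}[z^{k-1}]\sum_{l\ge0}\Gamma^{l+1}M^l .$$

Ordered by $r_j$, the $Z_j$ are martingale differences. Indeed, $d_{r_j}$ depends only on coordinates before $\zeta_{r_j}$, and each $\nu_l$ has mean zero.

Real martingale differences satisfy $\|\sum_jU_j\|_{L^p}^2\le(p-1)\sum_j\|U_j\|_{L^p}^2$ for $p\ge2$ (Rio, 2009). Applying this to the real and imaginary parts gives

$$\Big\|\sum_jJ_{ij}Z_j\Big\|_{L^p}\le h\max_j\|Z_j\|_{L^p}.$$

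By the equation for $M$, the two contributions total at most $M_kh^k$. This proves eq.(8).

*Step 4: the decomposition.* Expand the final $\tanh$ by Lemma 12 and use eq.(8). For some $C_1\ge2$, all $\lambda\in\Omega$ and all $k\le K$,

$$\|f_k(\lambda)\|_{\mathcal A}\le C_1^{k+1},\qquad\|f_k(\lambda)\|_{L^2}\le C_1^{k+1}h^k .$$

By Lemma 13, the same bounds hold for $H_Kf_k$, up to the factor $R/(R-1)$.

Choose $c=c(\alpha,\delta)$ so small that $C_1h\le C_1^{-1/\delta}$. This is possible because $h^2=\mathcal O(c)$. Split eq.(6) after $k_0=\lfloor\delta\log S/\log C_1\rfloor$. The first part has Wiener norm $\mathcal O(C_1^{k_0})=\mathcal O(S^\delta)$. The second has $L^2$ norm $\mathcal O((C_1h)^{k_0+1})=\mathcal O(1/S)$. Lemma 5 completes the proof. □

**Proof of Theorem 9.** Draw independent copies $Y_1,\dots,Y_S$ of the function in Lemma 14, and output

$$\widehat Q_SF+\frac1S\sum_{j=1}^S\operatorname{Re}\big(Y_j(1)-H_KY_j\big).$$

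By Lemmas 5 and 15, the first term estimates $H_K\varphi$ with root mean square error $\mathcal O(2^K/S)$. Each summand of the second term has mean $\varphi(1)-H_K\varphi$. By Lemma 13, it has modulus $\mathcal O(R^{-K})$. The total root mean square error is therefore

$$\mathcal O\Big(\frac{2^K}S+\frac{R^{-K}}{\sqrt S}\Big).$$

Take $K=\lfloor\log S/(2\log(2R))\rfloor$. The error becomes $\mathcal O(S^{-1/2-c(\alpha)})$, with

$$c(\alpha)=\frac{\log R}{2\log(2R)}>0 .$$

By Lemma 14 and Appendix C, the expected time is $S\cdot\mathrm{poly}(N,\log S)$. Second moments follow by Section 2.1. □

## C. Finite Precision

It suffices to evaluate every integrand to absolute error $\mathcal O(1/S)$, since averages and medians do not amplify a uniform error.

Fixed-point iteration for eq.(2) gains one bit per step. Differentiating that equation gives

$$\frac{\partial\chi}{\partial m}=\frac{(1-u^2)\operatorname{artanh}u}{u(1+mu)},\qquad\zeta\frac{\partial\chi}{\partial\zeta}=-\chi\,\frac{1-u^2}{1+mu}.$$

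These have modulus at most $2$ and $10$, respectively. Also $|\tanh'|\le2$ wherever $|\tanh|\le1$. An update therefore multiplies the largest existing spin error by at most $4\omega\le1/5$, so rounding errors do not accumulate. We round toward zero to preserve $|m|\le1$ and $|X_i|\le6$.

The estimator $Y/(2\Gamma)$ is a product of factors of modulus at most one, with one factor for each call. Its rounding errors add.

We apply $H_K$ only to functions $g$ for which $g\circ\psi$ is bounded on $|z|\le1/2$. A discrete Fourier transform on $P>K$ points of the circle $|z|=1/4$ recovers $H_Kg$ with error $\mathcal O(2^{K-P})$. It amplifies evaluation errors by $\mathcal O(4^K)$. Since $K=\mathcal O(\log S)$, it suffices to use $\mathcal O(\log S)$ evaluations, each with $\mathcal O(\log(NS))$ bits of precision in expectation.
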